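# A short proof of the convex hull theorem for the constant capacity single node flow set with a node set-up variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Agra and Doostmohammadi described the convex hull of the single node fixed-charge network set with a binary node set-up variable when all arcs have the same capacity. Their proof rests on the convex hull theorem of Padberg, Van Roy and Wolsey, on disjunctive programming and on Fourier–Motzkin elimination. We give a short, self-contained proof that uses none of these. The set-up flow cover inequalities are collected into one inequality, and one interpolation then turns any point satisfying the description into a fractional assignment in a bipartite graph. The equal capacity theorem of Padberg, Van Roy and Wolsey follows as a special case.

**Keywords** Mixed integer sets · Convex hull · Flow cover inequalities · Single node flow set

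## 1 Introduction

This note concerns the mixed integer set

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,1\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ \ x_j\le cz_j,\ j\in N\Big\},$$

where $N=\{1,\dots,n\}$ and $c,d$ are positive real numbers. Throughout, $t^+=\max\{t,0\}$ and

$$d=qc+r,\qquad q=\lfloor d/c\rfloor,\qquad 0\le r<c.$$

Here $x_j$ is the flow on an arc of capacity $c$ entering a node of capacity $d$. The arc is opened by $z_j$ and the node by $y$. Fixing $y=1$ gives the classical Single Node Fixed-Charge Network (SNFCN) set with constant capacities. We write $P$ for the convex hull of $X$ and $P^1$ for its face $y=1$. Applications to lot-sizing, inventory-routing and location are discussed in [1], and a related set with an integer capacity variable is studied in [2].

Padberg, Van Roy and Wolsey [5] introduced the flow cover inequalities and obtained the following description. We shall recover it, and do not use it.

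**Proposition 1** *If $r>0$, then $P^1$ is described by $y=1$, the linear constraints of $X$, the bounds $z_j\le1$, and*

$$\sum_{j\in S}(x_j-rz_j)\le q(c-r),\qquad S\subseteq N,\ |S|\ge q+1.\tag{1}$$

Agra and Doostmohammadi introduced the set-up flow cover inequalities and used them to describe $P$ [1, Theorem 1]. They start from Proposition 1, join the faces $y=0$ and $y=1$ by the theorem of Balas [3], and remove the auxiliary variables by Fourier–Motzkin elimination. A complete proof along these lines therefore includes a proof of Proposition 1. Later, Wolsey and Yaman [7, 8] obtained convex hulls for other extensions of the constant capacity SNFCN set. Their method is to characterize the extreme points, derive a tight extended formulation and project it, again by Fourier–Motzkin elimination.

We prove the theorem of [1] directly, by writing the flow as $x=ca+rb$. The vector $a$ accounts for at most $q$ arcs that carry $c$, and $b$ for at most one arc that carries $r$. Variables of this kind are standard in constant capacity models (see [6]), and the extended formulation approach of [7, 8] is the closest to ours. The integrality of the bipartite system satisfied by $(a,b)$ is classical [4]. Our contribution is the passage from the inequalities to $(a,b)$: a suitable $a$ lies on the segment between two explicit vectors. This removes the need to classify the extreme points or facets of $P$, to eliminate variables, or to describe $P^1$ first.

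Section 2 gives a sufficient condition for membership in $P$. Section 3 recalls the set-up flow cover inequalities and proves the theorem. Section 4 concludes.

## 2 Basic properties of $P$

Every point of $X$ satisfies the defining inequalities

$$\sum_{j\in N}x_j\le dy,\qquad 0\le y\le 1,\qquad 0\le x_j\le cz_j,\quad z_j\le 1,\quad j\in N.\tag{2}$$

Since $y=0$ forces $x=\mathbf 0$, it also satisfies

$$x_j\le cy,\qquad j\in N.\tag{3}$$

Given $z$ and $y$, we put

$$w_j=\min\{z_j,y\},\qquad j\in N.$$

Thus (2) and (3) give $0\le x_j\le cw_j$.

The next statement is an instance of the integrality of bipartite transportation polytopes [4]. We include the usual argument.

**Proposition 2** *The polytope*

$$M=\Big\{(a,b)\in\mathbb R^n_+\times\mathbb R^n_+\ \Big|\ \sum_{j\in N}a_j\le q,\ \ \sum_{j\in N}b_j\le1,\ \ a_j+b_j\le1,\ j\in N\Big\}$$

*has integral extreme points.*

*Proof* Regard $a_j$ and $b_j$ as weights on the edges $Aj$ and $Bj$ of the complete bipartite graph with sides $\{A,B\}$ and $N$. The constraints bound the total weight at each node by an integer.

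Take a non-integral point of $M$. Its fractional edges contain an even cycle, or else form a forest and contain a path between two leaves. Add $\varepsilon$ and $-\varepsilon$ alternately along this cycle or path. A node total can change only at a leaf, where it is fractional and hence strictly below its bound. So the point stays in $M$ for small $\varepsilon$ of either sign, and it is not extreme. ∎

**Proposition 3** *Let $z\in[0,1]^n$ and $y\in[0,1]$. If $a,b\in\mathbb R^n_+$ satisfy*

$$\sum_{j\in N}a_j\le qy,\qquad \sum_{j\in N}b_j\le y,\qquad a_j+b_j\le w_j,\quad j\in N,\tag{4}$$

*then $(ca+rb,\,z,\,y)\in P$.*

*Proof* Since $r<c$ and $qc+r=d$, the affine map $(a',b')\mapsto(ca'+rb',\,a'+b',\,1)$ sends the integral points of $M$ into $X$. By Proposition 2, it sends $M$ into $P$. By (4), $(a,b)$ is $y$ times a point of $M$. Hence $(ca+rb,\,a+b,\,y)$ is $y$ times a point of $P$, and it lies in $P$ because the origin does.

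It remains to raise $a+b$ to $z$. Setting $z_j$ to 1 is an affine map of $X$ into itself, and therefore of $P$ into itself. By convexity, each coordinate $z_j$ in turn can be raised to any value up to 1 without leaving $P$. ∎

## 3 Set-up flow cover inequalities and the convex hull

For disjoint sets $S_1,S_2\subseteq N$ with $|S_1|\le q<|S_1|+|S_2|$, consider the inequality

$$\sum_{j\in S_1}x_j+\sum_{j\in S_2}(x_j-rz_j)\le(d-kr)y,\qquad k=q+1-|S_1|.\tag{5}$$

If $r>0$, then $q+1=\lceil d/c\rceil$, and these are exactly the set-up flow cover inequalities (11) of [1]. If $r=0$, they follow from (2). Since $d-(q+1)r=q(c-r)$, inequality (5) can be written as

$$\sum_{j\in S_1}(x_j-ry)+\sum_{j\in S_2}(x_j-rz_j)\le q(c-r)y.\tag{6}$$

The right-hand side no longer depends on $S_1$ and $S_2$, so the left-hand side can be maximized term by term. The resulting comparison of $z_j$ with $y$ is also used for separation in [1].

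**Proposition 4** *A point satisfying (2) and (3) satisfies all inequalities (5) if and only if*

$$\sum_{j\in N}(x_j-rw_j)^+\le q(c-r)y.\tag{7}$$

*Moreover, every point of $X$ satisfies (7).*

*Proof* The term with index $j$ in (6) is at most $(x_j-rw_j)^+$, so (7) implies (6). For the converse, take

$$S=\{j\in N\mid x_j>rw_j\},\qquad S_1=\{j\in S\mid w_j=y\},\qquad S_2=S\setminus S_1.\tag{8}$$

With this choice the left-hand sides of (6) and (7) have the same value $L$.

Case 1. $|S|\le q$. Each term is at most $(c-r)w_j\le(c-r)y$, so $L\le q(c-r)y$.

Case 2. $|S_1|\ge q+1$. Then $L\le\sum_{j\in N}x_j-|S_1|ry\le dy-(q+1)ry=q(c-r)y$.

Case 3. $|S_1|\le q<|S|$. Then $L\le q(c-r)y$ is one of the inequalities (5).

At a point of $X$, every $j\in S$ has $x_j>0$ and hence $z_j=y=1$. So $S_1=S$, and Case 1 or Case 2 applies. These cases use only (2) and (3), which proves the last assertion. ∎

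We can now prove the theorem of Agra and Doostmohammadi.

**Theorem 1** *For any common arc capacity $c>0$ and any node capacity $d>0$, inequalities (2), (3) and (5) describe $P$.*

*Proof* Inequalities (2) and (3) are valid for $X$, and so are inequalities (5) by Proposition 4. Conversely, let $(x,z,y)$ satisfy them all, so that (7) holds. By Proposition 3, it suffices to write $x=ca+rb$ with $a,b\ge\mathbf 0$ satisfying (4).

If $\sum_{j\in N}x_j\le qcy$, take $a=x/c$ and $b=\mathbf 0$.

Otherwise $qcy<\sum_{j\in N}x_j\le dy$, so $r>0$. Put

$$\ell_j=\frac{(x_j-rw_j)^+}{c-r},\qquad j\in N.$$

From $w_j\ge x_j/c\ge0$ we get $0\le\ell_j\le x_j/c$. By (7),

$$\sum_{j\in N}\ell_j\ \le\ qy\ <\ \sum_{j\in N}\frac{x_j}{c}.$$

Hence some point $a$ of the segment from $\ell$ to $x/c$ has $\sum_{j\in N}a_j=qy$. Let $b=(x-ca)/r$. Then $x=ca+rb$, and $a,b\ge\mathbf 0$ because $\ell\le a\le x/c$. Finally,

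$$r\sum_{j\in N}b_j=\sum_{j\in N}x_j-qcy\le ry,$$

and, for each $j\in N$,

$$r(a_j+b_j)=x_j-(c-r)a_j\le x_j-(c-r)\ell_j\le rw_j.$$

Dividing by $r$ gives (4). ∎

The standing assumptions of [1] (integer data, $c<d$ and $nc>d+c$) were not needed.

Proposition 1 is the case $y=1$. Indeed, inequality (6) for the pair $(\emptyset,S)$ is then (1), and since $z_j\le1$ it implies (6) for every partition $(S_1,S_2)$ of $S$.

*Example 1* Take the data $n=4$, $d=14$, $c=5$ of [1, Example 1], so that $q=2$ and $r=4$. Let

$$x=\tfrac14(10,9,4,5),\qquad z=\tfrac14(4,2,1,1),\qquad y=\tfrac12.$$

Then $w=\frac14(2,2,1,1)$ and $\ell=\frac14(2,1,0,1)$. The entries of $\ell$ already sum to $qy=1$, so $a=\ell$ and $b=\frac14(0,1,1,0)$. The point $(a,b)/y$ is the midpoint of two integral points of $M$, and correspondingly

$$(x,a+b,y)=\tfrac14\big((5,5,4,0),(1,1,1,0),1\big)+\tfrac14\big((5,4,0,5),(1,1,0,1),1\big)+\tfrac12(\mathbf 0,\mathbf 0,0).$$

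Setting $z_1=1$ in the last point expresses $(x,z,y)$ as a convex combination of points of $X$.

Proposition 4 also gives a separation procedure for (5) that takes $O(n)$ arithmetic operations. Given a point satisfying (2) and (3), evaluate (7). If it holds, no inequality (5) is violated. If it fails, the sets (8) fall under Case 3 and give a most violated inequality.

## 4 Conclusions and future research

For constant arc capacities, the set-up flow cover inequalities have a simple meaning. An arc that carries $x_j$ on average, and is usable for a fraction $w_j$ of the time, must run at rate $c$ rather than $r$ for a fraction at least $\ell_j$ of the time. Inequality (7) says that these requirements total at most $qy$. Together with the elementary inequalities (2) and (3), this condition is enough to decompose a point into points of $X$.

The argument uses the equality of the capacities and the absence of outflow arcs. It would be interesting to know whether a similar interpolation can replace the projections in [7, 8], where outflow arcs are present.
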